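\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\bw}{\mathbf w}
\newcommand{\bd}{\mathbf d}
\newcommand{\bx}{\mathbf x}
\newcommand{\bb}{\mathbf b}
\newcommand{\bh}{\mathbf h}
\newcommand{\bg}{\mathbf g}
\newcommand{\bM}{\mathbf M}
\newcommand{\bbeta}{\boldsymbol{\beta}}

\title{Two Averages Suffice: A Short Proof of Posterior\\
Concentration for Bayesian Pairwise Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How little is needed to show that pairwise choices determine a user's reward weights?
\citet{shen2026} prove that the posterior of Bayesian Pairwise Merging concentrates almost surely at the unique minimizer of expected log-loss, even when the preference model is misspecified.
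Their argument combines strict convexity, a uniform law of large numbers, compactness, and an extension from a sphere to its exterior.
We replace these steps with one scalar Taylor inequality, known from work on logistic regression and derived here in two lines.
It bounds the likelihood on the whole parameter space through two sample averages, a vector and a matrix, so the ordinary strong law suffices.
The posterior then concentrates at any point satisfying the first-order optimality condition.
Uniqueness of the minimizer and recovery of the true parameters follow because the posterior cannot concentrate at two points.
The proof covers the full statement, including boundary minimizers and arbitrary priors of full support.
\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian Pairwise Merging (\textsc{bpm}) infers a user's reward weights from pairwise choices and merges expert models according to the posterior mean~\citep{shen2026}.
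Its main theoretical guarantee, Proposition~2 of that paper, says that the posterior and its mean converge as feedback accumulates.
Three features make this nontrivial: the parameter space is not compact, the model may be wrong, and the limit may lie on the boundary, where the gradient of the expected loss need not vanish.

The main task is to show that the likelihood is exponentially smaller than at the target, simultaneously for all distant parameters.
The usual route finds a gap in the expected loss on a sphere, transfers it to the empirical loss by uniform convergence, and carries it outward by convexity.
We ask \emph{whether the gap can be read directly from the empirical loss}.

In this work, we show that it can, and that doing so also removes the separate arguments for uniqueness and parameter recovery.
We make two simplifications.
\begin{enumerate}[leftmargin=*,itemsep=0pt,topsep=2pt]
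\item \textbf{One inequality replaces uniform convergence and compactness.}
A Taylor bound valid at every distance gives the gap explicitly, once two sample averages are close to their expectations (\S\ref{sec:proof}).
\item \textbf{Concentration supplies uniqueness and identification.}
Every minimizer satisfies the first-order condition, and so does the true parameter of a correct model.
The posterior concentrates at each of these points, so they coincide (\S\ref{sec:proof}).
\end{enumerate}
Section~\ref{sec:analysis} compares the two proofs, and Appendix~\ref{app:finite} records a finite-sample by-product.

\section{Related Work}\label{sec:related}

\paragraph{Posterior concentration under misspecification.}
Concentration at the minimizer of expected log-loss goes back to \citet{berk1966,berk1970}, with later general results by \citet{bunke1998} and \citet{kleijn2006}.
The closest proof is that of \citet{shen2026}, whose passages from pointwise to uniform convergence and from a sphere to its exterior parallel Lemmas~1 and~2 of \citet{hjort1993}.
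Theorem~3 of \citet{miller2021} treats convex losses with an interior minimizer, while its other cases assume a gap in the empirical loss.
\citet{brunel2026} allows boundary minimizers and obtains limiting distributions in probability for log-concave priors, again through uniform convergence on compact sets.
\citet{lee2019} give finite-sample bounds for correctly specified logistic regression with a Gaussian prior.
We keep the change of variables of Shen et al.\ and the classical device of bounding the numerator and denominator of the posterior separately~\citep{schwartz1965}, but use no uniform law, covering, or test.

\paragraph{Global Taylor bounds for the logistic loss.}
\citet[Proposition~1]{bach2010} derives Taylor bounds that hold at every distance from a self-concordance property.
The form with denominator $2+r$ used below is due to \citet[Lemma~8]{abeille2021}.
Controlling a point estimator through the gradient and curvature at its target is a standard use of such bounds~\citep{bach2010,ostrovskii2021}.
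Neither the inequality nor that strategy is ours.
We prove the version we need from scratch, and our contribution is the short route from it to the whole proposition.

\section{Posterior Concentration from Two Averages}\label{sec:method}

\subsection{Problem Formulation}\label{sec:problem}

\paragraph{Feedback and posterior.}
A comparison consists of a reward contrast $\bd_i\in\mathbb R^L$ and a choice $z_i\in\{-1,+1\}$.
The parameters are weights $\bw$ in the probability simplex $\Delta^{L-1}$ and a temperature $\tau>0$, and we write $\Theta=\Delta^{L-1}\times(0,\infty)$.
With $\sigma(a)=1/(1+e^{-a})$, a probability prior $\Pi$ on $\Theta$ gives the posterior and posterior mean
\[
\mathrm d\Pi_n(\bw,\tau)\propto
\prod_{i=1}^n\sigma\!\left(\frac{z_i\,\bw^\top\bd_i}{\tau}\right)\mathrm d\Pi(\bw,\tau),
\qquad
\widehat\bw_n=\int\bw\,\mathrm d\Pi_n .
\]
The prior has \emph{full support} if every nonempty relatively open subset of $\Theta$ has positive mass.
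An example is the product of a Dirichlet and a log-normal distribution.
The posterior \emph{concentrates} at a point if $\Pi_n(V)\to1$ for every open neighborhood $V$ of that point.

\paragraph{Correct specification.}
Only the last assertion of the proposition uses the following assumption.

\begin{assumption}[Bradley--Terry choices]\label{ass:bt}
For some $(\bw^\star,\tau^\star)\in\Theta$, the choices are independent given the contrasts and
$\Pr(z_i=+1\mid\bd_i)=\sigma(\bw^{\star\top}\bd_i/\tau^\star)$.
\end{assumption}

\subsection{Statement and Proof}\label{sec:proof}

We now prove Proposition~2 of \citet{shen2026}, with the same hypotheses and conclusions.
The tools are Taylor's formula in one variable, the strong law for bounded variables, and bounded convergence.

\begin{proposition}[Posterior concentration]\label{prop:main}
Let $(\bd_i,z_i)$ be independent copies of a pair $(\bd,z)$ with $\|\bd\|_\infty\le1$ and $\E[\bd\bd^\top]\succ0$.
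Assume that
\[
R(\bw,\tau)=\E\bigl[-\log\sigma(z\,\bw^\top\bd/\tau)\bigr]
\]
has a minimizer $(\bw^\circ,\tau^\circ)$ in $\Theta$.
Then it has no other.
For every prior of full support, almost surely $\Pi_n$ concentrates at $(\bw^\circ,\tau^\circ)$ and $\widehat\bw_n\to\bw^\circ$.
If Assumption~\ref{ass:bt} holds, then $(\bw^\circ,\tau^\circ)=(\bw^\star,\tau^\star)$.
\end{proposition}

\begin{proof}
The map $(\bw,\tau)\mapsto\bbeta=\bw/\tau$ is a homeomorphism from $\Theta$ onto the convex set $C=[0,\infty)^L\setminus\{\mathbf 0\}$, with inverse $\bw=\bbeta/\|\bbeta\|_1$, $\tau=1/\|\bbeta\|_1$.
We may therefore work on $C$.
Put $\bx_i=z_i\bd_i$ and $\phi=-\log\sigma$.
The likelihood is $e^{-nR_n(\bbeta)}$ with $R_n(\bbeta)=\frac1n\sum_i\phi(\bbeta^\top\bx_i)$, and
\[
\phi'(a)=-\sigma(-a)\in(-1,0),
\qquad
\phi''(a)=\frac1{2+e^a+e^{-a}}\ge\frac{e^{-|a|}}4 .
\]
Fix $\bb\in C$ and let $c=e^{-\|\bb\|_1}/4$.
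For $\bbeta\in C$, write $\bh=\bbeta-\bb$ and $r=\|\bh\|_1$.
The two averages are
\[
\bg_n=\frac1n\sum_{i=1}^n\phi'(\bb^\top\bx_i)\,\bx_i,
\qquad
\bM_n=\frac1n\sum_{i=1}^n\bx_i\bx_i^\top,
\]
and we denote their expectations by $\bg$ and $\bM=\E[\bd\bd^\top]$.

\emph{A global Taylor bound.}
Let $a=\bb^\top\bx_i$ and $s=\bh^\top\bx_i$, so that $|a|\le\|\bb\|_1$ and $|s|\le r$.
For $0\le t<1$ we have $\phi''(a+ts)\ge ce^{-tr}\ge c(1-t)^r$, and hence
\[
\phi(a+s)-\phi(a)-\phi'(a)s
=s^2\int_0^1(1-t)\,\phi''(a+ts)\,\mathrm dt
\ge\frac{c\,s^2}{2+r}.
\]
Also $\phi(a+s)-\phi(a)\le|s|\le r$.
Averaging over $i$ gives
\begin{equation}\label{eq:taylor}
\bg_n^\top\bh+\frac{c\,\bh^\top\bM_n\bh}{2+r}
\;\le\;R_n(\bbeta)-R_n(\bb)\;\le\;r .
\end{equation}

\emph{Concentration.}
We show that $\Pi_n$ concentrates at $\bb$ almost surely whenever $\bb$ satisfies the first-order condition
\begin{equation}\label{eq:foc}
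\bg^\top(\bbeta-\bb)\ge0\qquad\text{for all }\bbeta\in C.
\end{equation}
Since $\bM\succ0$, there is $\mu>0$ with $\bh^\top\bM\bh\ge2\mu r^2$ for all $\bh$.
Given $\varepsilon>0$, define $\gamma\in(0,\mu)$ by $3\gamma=c\mu\varepsilon/(2+\varepsilon)$.
By the strong law, $\bg_n\to\bg$ and $\bM_n\to\bM$ almost surely.
On this event, for all large $n$,
\begin{equation}\label{eq:event}
\text{every entry of $\bg_n-\bg$ and of $\bM_n-\bM$ lies in $[-\gamma,\gamma]$.}
\end{equation}
Then $\bg_n^\top\bh\ge-\gamma r$ by~\eqref{eq:foc}, and $\bh^\top\bM_n\bh\ge(2\mu-\gamma)r^2\ge\mu r^2$.
For $r\ge\varepsilon$, the lower bound in~\eqref{eq:taylor} becomes
\[
R_n(\bbeta)-R_n(\bb)\ge r\left(\frac{c\mu r}{2+r}-\gamma\right)\ge2\gamma\varepsilon .
\]
For $r<\gamma\varepsilon$, the upper bound shows that the same difference is less than $\gamma\varepsilon$.
Bayes' rule and full support now give
\begin{equation}\label{eq:ratio}
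\Pi_n(r\ge\varepsilon)
\le\frac{e^{-2n\gamma\varepsilon}}{e^{-n\gamma\varepsilon}\,\Pi(r<\gamma\varepsilon)}
\longrightarrow0 .
\end{equation}
As $\bw$ is a bounded continuous function of $\bbeta$, it follows that $\widehat\bw_n\to\bb/\|\bb\|_1$.

\emph{Uniqueness and identification.}
A sequence of probability measures cannot concentrate at two distinct points, so at most one $\bb\in C$ satisfies~\eqref{eq:foc}.
Every minimizer $\bb$ of $R$ satisfies it: $C$ is convex, so bounded convergence gives
\[
\bg^\top\bh=\lim_{t\downarrow0}\frac{R(\bb+t\bh)-R(\bb)}{t}\ge0 .
\]
Thus the minimizer is unique, and the posterior and its mean have the stated limits.
Under Assumption~\ref{ass:bt}, take $\bb=\bw^\star/\tau^\star$ and $p=\sigma(\bb^\top\bd)$.
Conditioning on $\bd$ gives $\bg=\E[-p(1-p)\,\bd+(1-p)p\,\bd]=\mathbf 0$.
This $\bb$ also satisfies~\eqref{eq:foc}, so it is the minimizer.
\end{proof}

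\section{Analysis}\label{sec:analysis}

\paragraph{The intermediate results are no longer needed.}
Table~\ref{tab:compare} compares the two proofs.
Ours never shows that $R_n$ converges to $R$, even at a single point, and never shows that $R$ is convex.
The expected loss enters only through one directional derivative.
The saving comes from using the explicit curvature of the logistic loss, whereas the convexity method of \citet{hjort1993} also serves nonsmooth losses.

\begin{table}[ht]
\centering\small
\caption{\textbf{Steps in the two proofs.} Both use the variable $\bbeta=\bw/\tau$ and a ratio bound such as~\eqref{eq:ratio}.}
\label{tab:compare}
\smallskip
\begin{tabular}{@{}p{.20\linewidth}p{.45\linewidth}p{.28\linewidth}@{}}
\toprule
\textbf{Step} & \textbf{\citet{shen2026}} & \textbf{This paper}\\
\midrule
Sampling error & Strong law on a dense set, Lipschitz bound, finite nets & Strong law for $\bg_n$ and $\bM_n$\\[3pt]
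Likelihood gap & Minimum over a compact sphere, transfer from $R$ to $R_n$, extension by convexity & Inequality~\eqref{eq:taylor}\\[3pt]
Uniqueness & Hessian of $R$, strict convexity, separate treatment of the origin & Consequence of concentration\\[3pt]
Identification & Kullback--Leibler decomposition & $\bg=\mathbf 0$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Boundary minimizers require no separate case.}
Let $\bd$ be uniform on the standard basis $\{\mathbf e_1,\mathbf e_2\}$ of $\mathbb R^2$, with $\Pr(z=+1\mid\mathbf e_1)=\sigma(1)$ and $\Pr(z=+1\mid\mathbf e_2)=1/4$.
This user dislikes the second reward.
The minimizer is $\bb=(1,0)$, where $\bg=(0,1/8)$, so results that require an interior minimizer or a vanishing gradient do not apply directly.
In our proof the term $\bg^\top\bh$ is nonnegative and is simply dropped.

\paragraph{The argument is deterministic apart from the two averages.}
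The event $\{\bg_n\to\bg,\ \bM_n\to\bM\}$ does not involve the prior, so one null set serves all priors of full support.
Independence is used only to give this event probability one.
The proposition therefore also holds for stationary ergodic comparisons, with the ergodic theorem in place of the strong law.

\section{Conclusion}

We gave a short proof of the posterior concentration guarantee for \textsc{bpm} at its original strength.
One Taylor inequality reduces concentration to the convergence of two sample averages, and concentration in turn yields uniqueness and parameter recovery.

\begin{thebibliography}{99}

\bibitem[Abeille et~al.(2021)]{abeille2021}
Marc Abeille, Louis Faury, and Cl\'ement Calauz\`enes.
Instance-wise minimax-optimal algorithms for logistic bandits.
In \emph{AISTATS}, 2021. arXiv:2010.12642.

\bibitem[Bach(2010)]{bach2010}
Francis Bach.
Self-concordant analysis for logistic regression.
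\emph{Electronic Journal of Statistics}, 4:384--414, 2010.

\bibitem[Berk(1966)]{berk1966}
Robert~H. Berk.
Limiting behavior of posterior distributions when the model is incorrect.
\emph{Annals of Mathematical Statistics}, 37:51--58, 1966.

\bibitem[Berk(1970)]{berk1970}
Robert~H. Berk.
Consistency a posteriori.
\emph{Annals of Mathematical Statistics}, 41:894--906, 1970.

\bibitem[Brunel(2026)]{brunel2026}
Victor-Emmanuel Brunel.
Bernstein--von Mises theorem for log-concave posteriors.
arXiv:2602.10256, 2026.

\bibitem[Bunke and Milhaud(1998)]{bunke1998}
Olaf Bunke and Xavier Milhaud.
Asymptotic behavior of Bayes estimates under possibly incorrect models.
\emph{Annals of Statistics}, 26:617--644, 1998.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
Nils~Lid Hjort and David Pollard.
Asymptotics for minimisers of convex processes.
Technical report, 1993. arXiv:1107.3806.

\bibitem[Hoeffding(1963)]{hoeffding1963}
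Wassily Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kleijn and van~der Vaart(2006)]{kleijn2006}
B.~J.~K. Kleijn and A.~W. van~der Vaart.
Misspecification in infinite-dimensional Bayesian statistics.
\emph{Annals of Statistics}, 34:837--877, 2006.

\bibitem[Lee et~al.(2019)]{lee2019}
Holden Lee, Oren Mangoubi, and Nisheeth~K. Vishnoi.
Online sampling from log-concave distributions.
In \emph{NeurIPS}, 2019. arXiv:1902.08179.

\bibitem[Miller(2021)]{miller2021}
Jeffrey~W. Miller.
Asymptotic normality, concentration, and coverage of generalized posteriors.
\emph{Journal of Machine Learning Research}, 22, 2021. arXiv:1907.09611.

\bibitem[Ostrovskii and Bach(2021)]{ostrovskii2021}
Dmitrii Ostrovskii and Francis Bach.
Finite-sample analysis of M-estimators using self-concordance.
\emph{Electronic Journal of Statistics}, 15, 2021. arXiv:1810.06838.

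\bibitem[Schwartz(1965)]{schwartz1965}
Lorraine Schwartz.
On Bayes procedures.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 4:10--26, 1965.

\bibitem[Shen et~al.(2026)]{shen2026}
Yaling Shen, Tongtong Wu, Siyuan Yan, and Gholamreza Haffari.
The missing coefficients: Bayesian pairwise merging for model personalization.
arXiv:2609.39055, 2026.

\end{thebibliography}

\appendix
\section{Finite Feedback and Finite Pools}\label{app:finite}

\citet{shen2026} note that their result is asymptotic and does not directly cover their experiments, which draw comparisons without replacement from a finite pool.
Bounding the probability of~\eqref{eq:event} gives a statement for that setting.
Proposition~\ref{prop:main} does not depend on this appendix.

\begin{proposition}[Finite-sample concentration]\label{prop:finite}
Let the distribution of $(\bd,z)$ and the prior satisfy the hypotheses of Proposition~\ref{prop:main}.
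Draw $n$ comparisons independently or, if the distribution is uniform on a fixed finite pool, uniformly without replacement.
For $\varepsilon>0$, set
\[
\bb=\frac{\bw^\circ}{\tau^\circ},
\qquad
\gamma=\frac{e^{-1/\tau^\circ}\lambda_{\min}(\E[\bd\bd^\top])}{24L}\cdot\frac{\varepsilon}{2+\varepsilon},
\]
where $\lambda_{\min}$ denotes the smallest eigenvalue.
With probability at least $1-2L(L+1)e^{-n\gamma^2/2}$,
\[
\Pi_n\bigl(\|\bw/\tau-\bb\|_1\ge\varepsilon\bigr)
\le\frac{e^{-n\gamma\varepsilon}}{\Pi\bigl(\|\bw/\tau-\bb\|_1<\gamma\varepsilon\bigr)} .
\]
\end{proposition}

\begin{proof}
Since $\|\bh\|_1^2\le L\|\bh\|_2^2$, we may take $\mu=\lambda_{\min}(\bM)/(2L)$ in \S\ref{sec:proof}, which gives the stated $\gamma$.
The minimizer $\bb$ satisfies~\eqref{eq:foc}, so the inequality in~\eqref{eq:ratio} holds for every sample satisfying~\eqref{eq:event}.
By \citet[Theorems~2 and~4]{hoeffding1963}, the average of $n$ values in $[-1,1]$, drawn independently or uniformly without replacement, differs from its expectation by more than $\gamma$ with probability at most $2e^{-n\gamma^2/2}$.
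A union bound over the $L+L^2$ entries of $\bg_n$ and $\bM_n$ completes the proof.
\end{proof}

\paragraph{Interpretation.}
For a finite pool, the target is the minimizer of the pool's average log-loss, which need not be the user's true parameter.
The constants are conservative, and the bound is vacuous at the budgets $n\le500$ used by Shen et al.

\end{document}
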